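# ASYMPTOTICALLY OPTIMAL ACCEPTANCE RATES FOR RANDOM $U(1)$ VARIABLES UNDER RATIONAL CHANGES OF VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cosh method of Hattori and Nakajima generates angles with density proportional to $\exp(a\cos\theta)$ by rejection. Its change of variables is a linear function placed between two elementary maps. We replace the linear function by a rational function of degree $n$, whose coefficients may depend arbitrarily on $a$. The outer map is $\tanh^{-1}$, $\tan^{-1}$ or the identity, with a free scale. The inner map is any real analytic map that is univalent in a fixed neighbourhood of $[0,1]$. We prove that the smallest rejection rate attainable for all $a$ is $\exp(-\pi\sqrt{2n}+O(n^{2/5}))$, and that a purely rational change of variables attains it. The dependence on $a$ is also found, with a crossover at $a\sim\pi\sqrt{n/2}$. If the rational function is instead applied after $\tanh^{-1}$, and a term of degree two is added, the rejection rate falls to $\exp(-cn/\log n)$, again uniformly in $a$.

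## 1. Introduction.

A heat bath update of a $U(1)$ spin or link needs a random angle with density proportional to $\exp(a\cos\theta)$. The coupling $a$ depends on the neighbouring variables and changes from one update to the next. On a vector processor every lane makes the same number of rejection trials, so a method is judged by its acceptance rate at the worst value of $a$.

Hattori and Nakajima [1] found a change of variables whose acceptance rate stays above about $0.9$ for all $a$. It consists of a tangent, a linear function and an inverse hyperbolic tangent. Replacing the linear function by a rational function adds only arithmetic operations, and needs no branch or table search.

The aim of this paper is to determine how much can be gained in this way. We prove matching upper and lower bounds on the degree needed for rejection rate $e^{-L}$, as $L\to\infty$. The lower bound requires the inner map to be analytic and univalent in a fixed neighbourhood of $[0,1]$, as it is in [1]. We then show that a different placement of the $\tanh^{-1}$ does much better. Throughout, we count only the degree, and not the work of computing the coefficients from $a$.

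Section 2 defines the transformations and section 3 states the results. Section 4 gives the construction, and section 5 compares a high degree with repeated trials. Earlier work is discussed in section 6. The proofs are in the appendices.

## 2. Rejection method and transformations of degree $n$.

For $a>0$ let
$$f_a(\theta)=\frac{\exp(a\cos\theta)}{2\pi I_0(a)},\qquad -\pi\le\theta\le\pi,$$
and let $F_a$ be its distribution function. A *transformation* is a $C^1$ map $h$ of $[0,1]$ onto $[-\pi,\pi]$ with $h'>0$. Put
$$R(a,h)=\Big(\max_{0\le x\le1}f_a(h(x))\,h'(x)\Big)^{-1}.$$
A trial draws independent uniform numbers $X,U$ and accepts $h(X)$ if $U\le R\,f_a(h(X))h'(X)$. An accepted value has exactly the density $f_a$, and the acceptance rate is $R$ [1].

Fix $\eta>0$. We say that $h$ has *degree $n$* if
$$\phi(h(x))=r(\psi(x)),\qquad 0<x<1, \tag{1}$$
where:

- $r$ is a real rational function of degree at most $n$;
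- $\phi(\theta)$ is $\theta$, or $\tanh(\alpha\theta/2)$ with $\alpha>0$, or $\tan(\alpha\theta/2)$ with $0<\alpha\le1$;
- $\psi$ is analytic and univalent in the complex $\eta$-neighbourhood of $[0,1]$, and real on the real axis.

All of $r,\phi,\psi$ may depend on $a$ and $n$.

The "optimized cosh" and "proposed cosh" methods of [1] have degree one. There $r$ is linear, and $\psi(x)$ is $2x-1$, $\tan(\omega(2x-1))$ or $\tanh(\omega(2x-1))$. Their choices of parameters keep $\omega$ in a compact subset of $[0,\pi/2)$, so one $\eta$ serves for all $a$.

Let $N(a,L)$ be the least $n$ for which some transformation of degree $n$ has $1-R(a,h)\le e^{-L}$.

## 3. The optimal acceptance rate.

Put $\ell=\min(L,2a)$ and
$$S(a,L)=\frac1{\pi^2}\int_0^{\ell}(L-s)\,ds=\begin{cases}\dfrac{2a(L-a)}{\pi^2},&2a\le L,\\[2mm] \dfrac{L^2}{2\pi^2},&2a\ge L.\end{cases}$$

**Theorem 1.** *Fix $\eta>0$. As $L\to\infty$, uniformly in $a>0$,*
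$$N(a,L)=S(a,L)+O(L^{9/5}).$$
*The upper bound is attained with $\phi$ and $\psi$ equal to the identity.*

Since $\max_aS(a,L)=L^2/(2\pi^2)$, solving for $L$ gives the following.

**Corollary.** *For fixed $\eta$, with the infimum taken over transformations of degree $n$,*
$$\sup_{a>0}\ \inf_h\ \big(1-R(a,h)\big)=\exp\big(-\pi\sqrt{2n}+O(n^{2/5})\big).$$

In the same way, let $a/\sqrt n$ tend to a positive limit. Then the optimal value of $-\log(1-R)$ is asymptotic to
$$a+\frac{\pi^2n}{2a}\quad\text{if }a\le\pi\sqrt{n/2},\qquad\qquad \pi\sqrt{2n}\quad\text{if }a\ge\pi\sqrt{n/2}.$$
For $a=O(L^{4/5})$ the theorem gives only $N=O(L^{9/5})$.

The formula for $S$ can be read as follows. At distance $e^{-s}$ from an end of $[0,1]$, the function $h$ must follow $F_a^{-1}$ to an accuracy of about $e^{-(L-s)}$. This takes $(L-s)/(2\pi^2)$ poles per unit of $s$, at each of the two ends. The singular behaviour of $F_a^{-1}$ stops near $s=2a$. The outer $\tanh^{-1}$ does not reduce this count to leading order, however its scale is chosen.

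The same function is far more useful on the inside.

**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently large $L$ and all $a>0$, some transformation*
$$h(x)=r_1\big(\tanh^{-1}(A(2x-1))\big)+r_2(x) \tag{2}$$
*has $1-R(a,h)\le e^{-L}$. Here $0<A<1$, and $r_1,r_2$ are real rational functions with $\deg r_1\le CL\log L$ and $\deg r_2\le2$.*

Thus degree $n$ in (2) gives rejection rate at most $\exp(-cn/\log n)$ for all $a$. This does not conflict with Theorem 1, because the branch points of the inner map in (2) may be exponentially close to $[0,1]$.

## 4. Construction of the transformations.

From now on $L$ is large, and $c,C$ denote positive constants independent of $a$ and $L$. Put
$$\epsilon=e^{-L},\quad\kappa=e^{-2a},\quad\nu=e^{-\ell}=\max(\epsilon,\kappa),\quad x_*=\nu/L,\quad K=L^{4/5}.$$
We rescale the angle by $b=\sqrt{1+a}$. The rescaled density and quantile function are
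$$p(z)=f_a(z/b)/b,\qquad q(x)=bF_a^{-1}(x).$$
We call a function $k$ *odd* if $k(1-x)=-k(x)$.

1. Define $\sigma$, $\tau$ and the constant $\lambda$ by
$$\sigma(x)=\frac{\epsilon(1+\nu)}{\nu(1+\nu)+x(1-x)},\qquad \tau'=\lambda\big(1-(1-L^{-1})\sigma\big),\qquad\tau(0)=1-\tau(1)=\frac{\epsilon}{L^2}.$$
Then $0<\sigma\le1$ and $\lambda=1+O(L\epsilon)$. Put $H=q\circ\tau$, which is odd.

2. Choose a real odd function $h_0$ such that, on $[0,\frac12]$,
$$|h_0-H|\le\frac{L^{-3}\epsilon}{x+\nu},\qquad|h_0'-H'|\le\frac{L^{-3}\epsilon}{(x+\nu)^2}. \tag{3}$$

3. Put $\Delta=\pi b+h_0(0)$ and $\rho=x_*/(1+\Delta)$, and define
$$h_1(x)=\frac{\Delta\rho\,(2x-1)}{x(1-x)+\rho},\qquad h=\frac{h_0+h_1}{b}.$$

Since $p(H)H'=\tau'$, this product lies below $\lambda$ by a margin of order $\sigma$. The margin absorbs the error in (3). The term $h_1$ supplies the extreme tails, which $H$ does not reach.

**Proposition 1.** *The map $h$ is a transformation, and $R(a,h)\ge1/\lambda$.*

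**Proposition 2.** *One can satisfy (3) with either of the following:*

*(i) a rational function of $x$ of degree at most $S(a,L)+CL^{9/5}$;*

*(ii) a rational function of $\tanh^{-1}\big((2x-1)/(1+2\nu)\big)$ of degree at most $CL\log L$.*

Applying these with $L+2\log L$ in place of $L$ proves Theorem 2 and the upper bound of Theorem 1. The Propositions are proved in appendix C, and the lower bound in appendix B.

## 5. Efficiency.

In [1] the acceptance rate is also raised by making $j$ trials, which all fail with probability $(1-R)^j$. Suppose that a trial of degree $n$ costs a number of operations proportional to $n$, as it does with Horner's rule. A budget $T$ then allows $j\asymp T/n$ trials.

By the Corollary, for large $n$ the best worst-case failure probability is $\exp(-\Theta(T/\sqrt n))$. Repeating the method of [1] gives $\exp(-\Theta(T))$. Within the class (1), therefore, the best degree stays bounded as the budget grows.

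With (2), a single trial reaches $\exp(-cT/\log T)$. Its exponent is within a logarithmic factor of that of repeated trials, and it uses only two uniform numbers.

## 6. Concluding remarks.

We have determined the asymptotically best acceptance rate for the transformations (1), uniformly in the coupling. The lower bound uses only the inequality $|F_a(h(x))-x|\le2e^{-L}$. It therefore also applies when such a formula is used for approximate inversion, without a rejection step.

Earlier closed-form methods have a fixed worst-case acceptance rate. It is about $0.66$ for the wrapped Cauchy envelope of Best and Fisher [2], and about $0.9$ in [1]. The Gaussian envelope of [3] gives $2/\pi$ as $a\to\infty$. Power [4] recently proved a uniform positive bound for the related method on spheres. Rates close to one have been obtained with tables or piecewise proposals [5, 6]. We know of no earlier determination of the best rate at a given degree.

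Our tools come from rational approximation. Root-exponential convergence and inequality (B3) go back to Newman [7]. The use of Blaschke products and of Gauss quadrature for Markov functions follows the tradition of Gonchar [8]. Stahl [9] showed that, for non-integer $t>0$, the best error for $x^t$ on $[0,1]$ is of order $e^{-2\pi\sqrt{tn}}$. The exponent in the Corollary is what this formula suggests for $t=1$ and $n/2$ poles at each end. The additional points here are the one-sided bound on the derivative that exact sampling requires, the uniformity in $a$, and the free outer map. Rational functions of a logarithm appear in Wichura's normal quantile routine [10] and in the work of Nakatsukasa and Trefethen [11]. Theorem 2 applies that idea to an exact sampler.

The results are asymptotic, and do not identify the best method of degree one. The lower bound does not cover $\omega\to\pi/2$, which is the case of [2], nor schemes of a different kind such as acceptance-complement [12]. We do not know whether $L\log L$ is optimal for (2).

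## Appendix A.

In this appendix we estimate $q$ uniformly in $a$. Write
$$p(z)=p(0)e^{-V(z)},\qquad V(z)=a(1-\cos(z/b)),\qquad m(z)=1+|V'(z)|\le1+|z|.$$

**Lemma 1.** *We have $p(0)\asymp1$, and the following hold.*

*(i) $p(z+t)\le Cp(z)e^{-t^2/\pi^2}$ for $0\le z\le z+t\le\pi b$.*

*(ii) $p(q(x))\asymp m(q(x))\,(x+\kappa)$ for $0\le x\le\frac12$.*

*(iii) For such $x$, $q$ is analytic in the disc $|x'-x|\le c(x+\kappa)$, and there $|q(x')-q(x)|\le1$.*

In particular $|q(x)|\le C\sqrt L$ for $e^{-2L}\le x\le\frac12$.

**Proof.** We have
$$V(z+t)-V(z)=2a\sin\frac{2z+t}{2b}\,\sin\frac t{2b}.$$
The first sine is at least $\frac12\sin(z/b)$, and at least $\sin(t/2b)$. The second is at least $t/(\pi b)$. Hence
$$V(z+t)-V(z)\ge\max\{V'(z)t/\pi,\ t^2/\pi^2-2\}. \tag{A1}$$
This gives (i). Together with $V(z)\le z^2/2$ it gives $p(0)\asymp1$.

Let $z=-q(x)$, so that $x=\int_z^{\pi b}p$. By (A1), $x\le Cp(z)/m(z)$. Also $V(\pi b)-V(z)\ge V'(z)^2/2$, so $\kappa\le Cp(z)/m(z)$.

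Since $V''$ is bounded in $|\operatorname{Im}z|\le1$, we have $|p(z')/p(z)-1|\le\frac12$ in the disc $|z'-z|\le c/m(z)$. If this disc contains $\pi b$, then $p(z)\le C\kappa$. Otherwise $x\ge cp(z)/m(z)$. This proves (ii). A primitive of $p$ is univalent in the disc, and its image contains a concentric disc of radius $cp(z)/m(z)$. This proves (iii). ∎

**Lemma 2.** *Let $G(s)=-q(e^{-s})$. If $d=\min(s_0,2a-s_0)\ge C$, then $G$ continues analytically to $|s-s_0|\le d/20$, and there*
$$|G'|\le Cd^{-1/2},\qquad\operatorname{Re}G'\ge cd^{-1/2}.$$
*Moreover $y_0=V(G(s_0))$ satisfies $y_0=s_0+O(\log d)$, and*
$$G''(s_0)=G'(s_0)\Big(\frac{y_0-a}{y_0(2a-y_0)}+O(d^{-2})\Big). \tag{A2}$$

By Cauchy's estimates, $G''=O(d^{-3/2})$ and $G'''=O(d^{-5/2})$ in the disc of half this radius.

**Proof.** Put $y=V(G(s))$ and $d_0=\min(y_0,2a-y_0)$. Note that $V'(G)=\sqrt{y(2a-y)}/b$. Lemma 1(ii) gives $|s_0-y_0|\le C+\frac12\log(1+d_0)$, so $d_0=d+O(\log d)$.

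The quantity $e^{-s}$ is a constant multiple of $\int_y^{2a}e^{-t}(t(2a-t))^{-1/2}dt$. Hence
$$\frac{dy}{ds}=\Lambda(y):=\int_y^{2a}e^{y-t}\sqrt{\frac{y(2a-y)}{t(2a-t)}}\,dt,\qquad G'=\frac{b\,\Lambda(y)}{\sqrt{y(2a-y)}}. \tag{A3}$$
For complex $y$ with $|y-y_0|\le d_0/10$, integrate horizontally to $y+d_0/2$, then vertically to the real axis, and then along the real axis.

On the first piece the square root is $1+O(|t-y|/d_0)$, so this piece contributes $1+O(1/d_0)$. The second contributes $O(d_0e^{-d_0/2})$. With $T=2a-\operatorname{Re}y\ge0.9d_0$, the third is at most
$$C\int_{d_0/2}^Te^{-t}\sqrt{T/(T-t)}\,dt=O(1/d_0).$$
Thus $\Lambda=1+O(1/d)$ in this disc, and $\Lambda'(y_0)=O(d^{-2})$.

It follows that $y\mapsto s$ is univalent in the disc, and that its image contains $|s-s_0|\le d/20$. The arguments of $y$ and $2a-y$ are at most $\sin^{-1}(0.1)$ in absolute value, and $|y(2a-y)|\asymp b^2d$. The bounds on $G'$ now follow from (A3). Logarithmic differentiation of (A3) gives (A2). ∎

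## Appendix B.

In this appendix we prove the lower bound of Theorem 1. Constants may depend on $\eta$.

Let $h$ have degree $n$ and $1-R\le\epsilon$. We must show that $n\ge S(a,L)-CKL$. We may assume $n\le L^2$ and $\ell\ge3K$, since otherwise this is immediate.

Normalize $\psi(0)=0$ and $\psi(1)=1$. Such univalent maps form a compact family. Hence $|\psi'|\asymp1$ and $\psi''=O(1)$ in a fixed neighbourhood of $[0,1]$.

**Step 1.** The function $F_a\circ h$ runs from $0$ to $1$ with slope at most $1/R$. Therefore $|F_a(h(x))-x|\le2\epsilon$. Put $x_0=\nu e^{K/4}$ and $I=[x_0,1-x_0]$. By Lemma 1(ii),
$$|bh(x)-q(x)|\le\frac{C\epsilon}{\min(x,1-x)},\qquad x\in I. \tag{B1}$$
Only (1) and (B1) are used below. If $\phi$ is the identity, replace $h$ by $(2/\alpha)\tanh^{-1}(\alpha h/2)$ with $\alpha$ very small. This preserves the degree and (B1), so we may omit that case.

Put $\gamma=\alpha/b$ if $\phi$ is a tanh, and $\gamma=i\alpha/b$ if $\phi$ is a tan. Then
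$$E=e^{\gamma bh}$$
equals $(1+r)/(1-r)$ or $(1+ir)/(1-ir)$, respectively. So $E$ is a rational function of $\psi$ of degree at most $n$. For every real value of $\psi$ it is real in the first case and of modulus one in the second.

In the second case $|\gamma|\le1$. We claim that in the first case
$$\gamma\le CL^2. \tag{B2}$$
Indeed, $\log E$ is a constant plus at most $2n$ terms $\pm\log|\psi-z_j|$. Compare the averages, with respect to $d\psi$, over the images of $[0.1,0.2]$ and $[0.8,0.9]$. For each term they differ by $O(1)$, uniformly in $z_j\in\mathbb C$. For $bh$ they differ by at least $c$, by (B1) and $p\le C$. Hence $\gamma\le Cn$.

**Step 2.** Put
$$w=\frac{\psi-\psi(x_0)}{\psi(1-x_0)-\psi},\qquad\zeta=\sqrt{-w},\quad\operatorname{Re}\zeta>0 .$$
The segment $I$ corresponds to $w\in[0,\infty]$, where $E$ has no poles. Let $\zeta_j$ correspond to the poles of $E$, with multiplicity, and set
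$$B=\prod_j\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j}.$$
Then $|B|\le1$. For $\zeta>0$, each factor has modulus at least $\big|\zeta-|\zeta_j|\big|/(\zeta+|\zeta_j|)$. Since $\int_0^\infty\log\big|\frac{1+t}{1-t}\big|\frac{dt}t=\frac{\pi^2}2$, we obtain
$$\int_{-\infty}^0\log\frac1{|B|}\,\frac{dw}{|w|}\le\pi^2n. \tag{B3}$$

We shall use repeatedly that $|e^z-1|\le|z|\max(1,|e^z|)$. The function $B\,(E-1)/\gamma$ is analytic off the slit $w\in[0,\infty]$. On the slit it is bounded by $e^{CL^3}$, by (B1) and (B2). By the maximum principle it is bounded by $e^{CL^3}$ everywhere.

**Step 3.** Fix $s_0\in[K,\ell-K]$, and consider the rectangle
$$|\operatorname{Re}s-s_0|\le K/2,\qquad-2\pi\le\operatorname{Im}s\le0 .$$
Put $x=e^{-s}$, and continue $q$ to the rectangle as $-G(s)$, using Lemma 2. Since $\psi$ is univalent, interior points of the rectangle are mapped off the slit. Define
$$D=\frac{Ee^{-\gamma q}-1}{\gamma}=e^{-\gamma q}\Big(\frac{E-1}\gamma-\frac{e^{\gamma q}-1}\gamma\Big).$$
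Then $BD$ is analytic inside the rectangle and continuous on its closure. We bound it on the sides.

- On the short sides, Step 2 and $|q|\le C\sqrt L$ give $\log|BD|\le CL^3$.
- On $\operatorname{Im}s=0$, (B1) gives $|bh-q|\le Ce^{s-L}\le Ce^{-K/2}$. By (B2), $\log|D|\le s_0-L+K$.
- On $\operatorname{Im}s=-2\pi$, the point $x$ is again in $I$, so $E=e^{\gamma bh(x)}$. For real $t$, Lemma 2 shows that $G(t-2\pi i)-G(t)$ is $O(1)$ and has real part $O(K^{-3/2})$. By (B1) the same holds for $bh-q$ on this side. Since $L^2K^{-3/2}=K$, we get $\log|D|\le CK$.

Seen from the centre $s_0-i\pi$, the short sides have harmonic measure $O(e^{-K/4})$, and the two long sides have equal measure. As $\log|BD|$ is subharmonic,
$$\log|BD|\le-\tfrac12(L-s_0)+CK\qquad\text{at }s=s_0-i\pi. \tag{B4}$$

**Step 4.** We show that $D$ is rarely small at the centre. There $x=-e^{-s_0}$, so $\psi$ is real. Put
$$\chi(s_0)=\operatorname{Im}q=-\operatorname{Im}G(s_0-i\pi).$$
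By Lemma 2, $cL^{-1/2}\le\chi\le1$.

If $\gamma$ is imaginary, then $|E|=1$, and hence $|D|\ge\chi/2$.

If $\gamma$ is real, then $Ee^{-\gamma q}$ lies on the line $e^{-i\gamma\chi}\,\mathbb R$. Therefore
$$|D|\ge\frac{|\sin\gamma\chi|}{\gamma}\ge\frac2\pi\operatorname{dist}\Big(\chi,\frac\pi\gamma\mathbb Z\Big). \tag{B5}$$
Discard the values of $s_0$ with $|s_0-a|\le K$. For the others $|y_0-a|\ge K/2$. Also $\max(y_0,2a-y_0)\le2L+2|y_0-a|$. Hence
$$\frac{|y_0-a|}{y_0(2a-y_0)}\ge\frac{cK}{dL}.$$
This dominates $d^{-2}$, because $d\ge K$ and $K^2/L\to\infty$. Since $\chi'=\pi G''(s_0)+O(d^{-5/2})$, equation (A2) gives
$$|\chi'|\ge cd^{-3/2}K/L\ge L^{-2}$$
on each of the at most two remaining intervals.

By (B2), at most $CL^2$ multiples of $\pi/\gamma$ lie in $[0,2]$. So the distance in (B5) exceeds $e^{-K}$ on these intervals, except on a set of measure at most $CL^4e^{-K}$.

In both cases, then, $\log|D|\ge-2K$ for all $s_0\in[K,\ell-K]$ outside a set of measure $CK$.

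**Step 5.** Combine this with (B4), and use $|B|\le1$ on the exceptional set. We find
$$\int_K^{\ell-K}\log\frac1{|B|}\,ds_0\ge\frac12\int_0^\ell(L-s)\,ds-CKL,$$
where $B$ is evaluated at $x=-e^{-s_0}$. Steps 3 and 4 apply equally at the other end, where $1-x=e^{-s}$ and $q=G(s)$. They give the same inequality at $x=1+e^{-s_0}$.

The two ranges correspond to disjoint parts of the negative $w$-axis, on which $|dw/w|=(1+O(e^{-K/2}))\,ds_0$. Adding the two inequalities and using (B3), we obtain
$$\pi^2n\ge\int_0^\ell(L-s)\,ds-CKL .$$
This is the required bound. ∎

## Appendix C.

In this appendix we prove the Propositions of section 4. By symmetry we work on $0\le x\le\frac12$, where $\sigma\asymp\epsilon/(x+\nu)$.

If $\nu=\epsilon$, then $\tau'\asymp(x+x_*)/(x+\nu)$ and $\tau(0)=x_*^2/\nu$. If $\nu=\kappa$, then $cx/(x+\nu)\le\tau'\le2$. Integrating,
$$\tau\asymp\frac{(x+x_*)^2}{x+\nu}\quad\text{if }\nu=\epsilon,\qquad\qquad\tau+\kappa\asymp x+\nu\quad\text{if }\nu=\kappa. \tag{C1}$$
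In both cases Lemma 1 gives
$$|H|\le C\sqrt L,\qquad p(H)\le C\sqrt L\,(\tau+\kappa)\le C\sqrt L\,(x+\nu). \tag{C2}$$

**Proof of Proposition 1.**

**Step 1.** By (3), (C2) and $|V'(z)|\le|z|$,
$$p(H)h_0'=\tau'+O(L^{-5/2}\sigma),\qquad p(h_0)=p(H)\big(1+O(L^{-5/2}\sigma)\big).$$
Now $\lambda\sigma/L\le\tau'\le\lambda-\sigma/2$. Hence $h_0'>0$, and
$$p(h_0)h_0'\le\lambda-\sigma/3. \tag{C3}$$

**Step 2.** Put $\Delta_0=\pi b+H(0)$. Since $\tau(0)=\int_{-\pi b}^{H(0)}p$ and $p$ increases on this interval,
$$cL^{-5/2}\epsilon/\nu\le\Delta_0\le C\tau(0)/\kappa .$$
By (3), $|\Delta-\Delta_0|\le L^{-3}\epsilon/\nu$. Hence $0<\Delta\le C\tau(0)/\kappa$.

The function $h_1$ is odd, $h_1(0)=-\Delta$, and
$$0<h_1'\le\frac{2\Delta\rho}{(x(1-x)+\rho)^2},\qquad\Delta\rho\asymp x_*\min(\Delta,1).$$
So $h$ is a transformation. We also have
$$e^{-h_1^2/\pi^2}h_1'\le\frac{Cx_*\min(\Delta,1)}{(x+x_*)^2}. \tag{C4}$$
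Indeed, if $x\ge x_*$ or $\Delta\le1$, then $x(1-x)+\rho\ge c(x+x_*)$. Otherwise $h_1'\le Ch_1^2/x_*$, and the exponential absorbs the factor $h_1^2$.

**Step 3.** We claim that
$$(\tau+\kappa)\min(\Delta,1)\le C\,\frac\epsilon\nu\,\frac{(x+x_*)^2}{x+\nu}. \tag{C5}$$
If $\nu=\epsilon$, the left side is at most $\tau+C\tau(0)$, and (C1) applies. If $\nu=\kappa$, it is at most $C(x+\nu)\epsilon/(L^2\nu)$, and we use $(x+\nu)/L\le x+x_*$.

Both $h_0$ and $h_1$ are nonpositive on $[0,\frac12]$. Hence $p(bh)\le p(h_0)$, and Lemma 1(i) gives $p(bh)\le Cp(h_0)e^{-h_1^2/\pi^2}$. By (C2), (C4) and (C5),
$$p(bh)\,h_1'\le C\sqrt L\,\frac\epsilon\nu\,\frac{x_*}{x+\nu}\le CL^{-1/2}\sigma .$$
Adding (C3) gives $f_a(h)h'=p(bh)(h_0'+h_1')\le\lambda$. ∎

**Proof of Proposition 2.**

**Step 1. Continuation of $H$.** The function $H$ is analytic and $O(\sqrt L)$ in the following discs.

(a) *The discs $|x'-x|\le c(x+x_*)$, for $0\le x\le\frac12$.* There $|\tau'|\le C(x+x_*)/(x+\nu)$ if $\nu=\epsilon$, and $|\tau'|\le C$ otherwise. By (C1), $|\tau(x')-\tau(x)|$ is a small multiple of $\tau(x)+\kappa$ when $c$ is small. So Lemma 1(iii) applies.

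(b) *The discs $|s-s_0|\le d/30$ in the variable $s=-\log x$, whenever $d=\min(s_0,\ell-s_0)\ge C\log L$.* Integrating $\sigma$ explicitly,
$$\tau(x)=\tau(0)+\lambda x-\lambda_1\Big(\log\frac{x+\nu}\nu-\log\frac{1-x+\nu}{1+\nu}\Big),\qquad0<\lambda_1\le2\epsilon .$$
In these discs $\nu e^{d/2}\le|x|\le e^{-d/2}$, so $\tau=x(1+O(L^{-2}))$. Thus $H=-G(s+O(L^{-2}))$, and Lemma 2 applies. Since $\operatorname{Re}G'>0$, we also have $\operatorname{Im}H>0$ at $s=s_0-i\pi$, that is, on the upper side of the negative $x$-axis.

**Step 2. Contours away from the segment.** Let $I$ be a real segment. Let $\Gamma$ consist of a bounded number of arcs at distance at least $e^{-2L}$ from $I$, on which $H=O(\sqrt L)$. Suppose that
$$\int_\Gamma\frac{|d\zeta|}{\operatorname{dist}(\zeta,I)}\le J,\qquad1\le J\le L.$$
We claim that $\int_\Gamma H(\zeta)(\zeta-x)^{-1}d\zeta$ can be approximated on $I$, together with its derivative, to within $e^{-10L}$ by a rational function of degree $O(JL)$.

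Cut $\Gamma$ into $O(J)$ pieces, each of length at most $\frac14\operatorname{dist}(\zeta_j,I)$, where $\zeta_j$ is its initial point. On each piece expand
$$\frac1{\zeta-x}=-\sum_{k\ge0}\frac{(\zeta-\zeta_j)^k}{(x-\zeta_j)^{k+1}}$$
and keep $\lceil20L\rceil$ terms. The ratio of the series is at most $\frac14$, which proves the claim. If the integral is real and odd, we take the real and odd part of the approximant. This multiplies its degree by at most four.

**Step 3. The contour for (i).** Take the union of the rhombus
$$|\operatorname{Im}x|<c\big(cx_*+\min(\operatorname{Re}x,1-\operatorname{Re}x)\big),$$
the annulus $\nu e^K<|x|<e^{-K}$ slit along the negative axis, and the mirror image of this annulus about $x=\frac12$. The annuli are absent if $\ell\le2K$. By Step 1, $H$ is analytic in this domain and continuous up to its boundary.

Apply Cauchy's formula. The boundary apart from the two slits has $J=O(K)$. By Step 2 it costs degree $O(KL)$. The left slit contributes
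$$-\int_{\nu e^K}^{e^{-K}}\frac{d\mu(v)}{v+x},\qquad d\mu(v)=\frac1\pi\operatorname{Im}H(-v+i0)\,dv,$$
where $\mu$ has a positive density bounded by $C\sqrt L$. The right slit contributes the odd reflection of this function, and is treated symmetrically.

**Step 4. The slits.** We use the following bound for Zolotarev numbers [13]. Let $a_1<b_1<a_2<b_2$ and
$$\varkappa=\frac{(a_2-a_1)(b_2-b_1)}{(a_2-b_1)(b_2-a_1)}.$$
For each $j$ there is a real rational function $Y\not\equiv0$ of degree at most $j$ with
$$\max_{[a_2,b_2]}|Y|\le4\exp\Big(-\frac{\pi^2j}{\log(16\varkappa)}\Big)\min_{[a_1,b_1]}|Y| .$$

Cut the slit into windows $[t,te^K]$, of which the last may be shorter. For one window let $M(x)=\int d\mu(v)/(v+x)$, taken over the window. Then
$$M(x)\le C\sqrt L\,e^K\,\frac{t}{t+x}\qquad(x\ge-t/2).$$
Apply the Zolotarev bound to $[-2,t/2]$ and $[t,te^K]$, for which $\varkappa\le2e^K$. Take $j=2k$, where $k$ is the least integer with
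$$4\exp\Big(-\frac{2\pi^2k}{K+\log32}\Big)\le Z:=\frac{e^{-3K}\epsilon}{t}. \tag{C6}$$
Note that $e^{-2L}\le Z\le\frac12$.

Let $\Omega$ be the denominator of $Y$, taken positive on the window. The $k$-point Gauss rule for $d\mu/\Omega$ gives a positive measure $\tilde\mu$ with $k$ atoms in the window, which agrees with $\mu$ on all functions $P/\Omega$ with $\deg P\le2k-1$. One such function of $v$ is
$$\frac1{v+x}\Big(1-\frac{Y(v)}{Y(-x)}\Big).$$
So the rational function $\tilde M(x)=\int d\tilde\mu(v)/(v+x)$, of degree $k$, satisfies $|M-\tilde M|\le Z(M+\tilde M)$ on $[-t/2,2]$. Hence $\tilde M\le3M$ and $|M-\tilde M|\le4ZM$ there.

To bound the derivative at $x\in[0,1]$, consider the disc with centre $x$ and radius $(t+x)/2$. By positivity of the two measures, $|M-\tilde M|\le CM(x)$ in this disc. On its real diameter the bound is $CZM(x)$. Since $Z\ge e^{-2L}$, the two-constants theorem in each half-disc gives the bound $CZM(x)$ on the concentric disc of radius $(t+x)/(2L)$. By Cauchy's estimate,
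$$|M-\tilde M|\le\frac{C\sqrt L\,e^{-2K}\epsilon}{t+x},\qquad|M'-\tilde M'|\le\frac{CL^{3/2}e^{-2K}\epsilon}{(t+x)^2}.$$
There are at most $L$ windows on each slit, and always $t\ge\nu$. So the total error, including that of Step 2, satisfies (3).

By (C6), the window with $t=e^{-s}$ uses
$$k\le\frac{(K+4)(L-s+CK)}{2\pi^2}$$
poles. Summing over the windows of both slits, and adding the degree from Step 3, we obtain
$$\frac1{\pi^2}\int_0^\ell(L-s)\,ds+O(KL+L^2/K)=S(a,L)+O(L^{9/5}).$$
This proves (i).

**Step 5. Proof of (ii).** Put
$$\xi=2\tanh^{-1}\frac{2x-1}{1+2\nu}=\log\frac{x+\nu}{1-x+\nu},$$
and let $I$ be the image of $[0,1]$. Regard $H$ as a function of $\xi$. For $\xi\in I$ let $\varrho(\xi)\le L$ be the largest radius of a disc about $\xi$ in which $H$ is analytic and bounded by $C\sqrt L$. The function $\varrho$ is $1$-Lipschitz.

For $x\le\frac12$ we have $d\xi/dx\asymp1/(x+\nu)$. So (a) gives
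$$\varrho\ge c\,\frac{x+x_*}{x+\nu}\ge\frac cL .$$
Where (b) applies, $x=e^{\xi}(1+O(e^{-d/2}))$ throughout a $\xi$-disc of radius $cd$, and so $\varrho\ge cd$. Use the second bound where it applies, and the first elsewhere. The first is then needed only for $x\le L^C\nu$ and for $x\ge L^{-C}$. Hence
$$\int_I\frac{d\xi}{\varrho(\xi)}=O(\log L).$$

Apply Cauchy's formula on the curves $\xi\pm i\varrho(\xi)/2$, closed by semicircles at the ends of $I$. This contour has $J=O(\log L)$. Step 2 gives a real rational function of $\xi$ of degree $O(L\log L)$, odd in our sense, which approximates $H$ and $dH/d\xi$ to within $e^{-10L}$. Since $d\xi/dx\le2e^L$, it satisfies (3). ∎
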